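# Sharp lower bounds on residual evaluations in weakly intrusive low-rank methods for polynomial parameter-dependent equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to a black-box code are needed to approximate, with error control, the residual of a parameter-dependent equation at an iterate of rank $m$. The residual is a polynomial of fixed degree $d\ge2$ in the state and has a fixed number $p$ of affine terms in the parameters. The weakly intrusive method of Giraldi and Nouy then uses up to $s=p\binom{m+d}{d}$ evaluations. We prove that any algorithm returning a certified quasi-optimal approximation of rank $r\le s$, with failure probability $\delta<1/2$, needs at least $(1-2\delta-o(1))(r+s/m)$ evaluations in the worst case, as $m\to\infty$. The algorithm may be adaptive and may evaluate single entries at arbitrary states. The term $s/m$ persists when the error to be detected is as large as the coefficients of the equation. For $d\ge3$, in exact arithmetic and for large state dimension, $(1+o(1))(r+s/m)$ evaluations suffice, with a quasi-optimality factor of order $r+1$. The cost of error control can therefore be divided by $m$, and asymptotically by no more. This gain requires both randomization and evaluations away from the iterate.

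## 1 Introduction

This paper concerns the cost of error control in weakly intrusive solvers for equations $R(v;\xi)=0$, where $v\in\mathbb R^N$ and $\xi$ belongs to a finite set $\Xi$. We consider residuals
$$R(v;\xi)=\sum_{l=1}^p\theta_l(\xi)R_l(v),\tag{1}$$
where the functions $\theta_l$ are known and the $R_l:\mathbb R^N\to\mathbb R^N$ are unknown polynomial maps of degree at most $d$. A code returns entries of $R(v;\xi)$ on request. Given an iterate $u(\xi)=V\lambda(\xi)$, with $V\in\mathbb R^{N\times m}$, a low-rank solver needs an approximation of the matrix
$$A=\big[R(u(\xi);\xi)\big]_{\xi\in\Xi}\in\mathbb R^{N\times\Xi}$$
and a bound for its error.

The rows of $A$ lie in a known space of dimension at most
$$s=pD,\qquad D=\binom{m+d}{d}.$$
Building on [1, 2], Giraldi and Nouy [3] use this fact to control the interpolation error exactly with at most $s$ evaluations of the residual. This number can be much larger than the rank $r$ of the approximation, and it governs the number of calls in their example with a cubic nonlinearity. They also propose a cheaper variant based on random entries, whose error bound is only asymptotic. We ask how far the number $s$ can be reduced without giving up a guarantee.

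Our main result is that, for fixed $d$ and $p$, a certified quasi-optimal approximation of rank $r\le s$ with failure probability $\delta$ costs at least
$$(1-2\delta-o(1))\Big(r+\frac sm\Big)\tag{2}$$
evaluations for a worst-case iterate, as $m\to\infty$. For $d\ge3$ and $N\gg m^3(r+1)^2$, we match (2) up to the factor $1-2\delta$, with a quasi-optimality factor of order $r+1$. For a cubic residual with $p=1$ and $r=O(m)$, the cost thus falls from about $m^3/6$ to about $m^2/6$. It cannot be made proportional to the ranks. Only evaluations are counted, and arithmetic is exact.

The closest earlier lower bound is due to Pratt [4]. He showed that computing a *prescribed* linear functional of a black-box form takes as many evaluations as the Waring rank of that functional. Here, no functional is prescribed: an algorithm may choose its tests adaptively, realize them only approximately, and reuse evaluations for the approximation itself. Lower bounds for Kronecker-structured matrix-vector queries were obtained in [5] under a conditioning assumption on the queries, which we do not need. Low-rank certification is studied in [6] when products with arbitrary vectors are available, whereas in our setting the cost of one such product is the main issue.

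In model reduction, the randomized estimators of [7, 8] compress the state dimension, and so address a different cost. Non-intrusive identification of a cubic reduced model uses $O(m^3)$ force evaluations [9], or $O(m^2)$ evaluations of the whole Jacobian [10]. To our knowledge, neither (2) nor a matching method using only residual entries was known.

Section 2 defines the model and shows that deterministic algorithms, and algorithms that evaluate only at the iterate, cannot improve on the order $s$. Section 3 proves (2) and derives a lower bound for Newton-type steps. Section 4 shows that the term $s/m$ does not depend on very small errors. Section 5 gives the matching algorithm.

## 2 Evaluation model and elementary bounds

The *data* are $\Xi$, $\theta$, $V$ and $\lambda$, with $N\ge m$. They are known to the algorithm. A *query* returns one entry of $R(v;\xi)$, for any chosen $v\in\mathbb R^N$ and $\xi\in\Xi$. Algorithms are measurable and may be adaptive and randomized. The *cost* of an algorithm is its maximal number of queries divided by $N$, so that a full evaluation of the residual costs one.

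Let $\tau_r(A)$ be the distance from $A$ to the matrices of rank at most $r$ in the Frobenius norm. Let $1\le K<\infty$ and $0<\delta<1/2$. An algorithm *solves problem* $(r,K,\delta)$ if, for every residual (1), it returns a matrix $\widetilde A$ of rank at most $r$ and a number $\eta$ such that
$$\mathbb P\big(\|A-\widetilde A\|_F\le\eta\le K\tau_r(A)\big)\ge1-\delta.\tag{3}$$
For $r=0$, this is the estimation of the residual norm within a factor $K$. If $\tau_r(A)=0$, success means that $\widetilde A=A$ and $\eta=0$.

Throughout, $d\ge2$ and $p\ge 1$ are fixed. The notation $o(1)$ refers to $m\to\infty$ and is uniform in $N$, $r$ and $K$.

All our lower bounds use instances of the following form. The matrix $V$ consists of the first $m$ columns of the identity. Each $\xi$ has a type $l(\xi)\in\{1,\dots,p\}$, and $\theta_l$ is the indicator of type $l$. Entry $i$ of $R_l(v)$ is $f_{i,l}(V^Tv)$, where $f_{i,l}$ is a polynomial of degree at most $d$ on $\mathbb R^m$. Then
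$$A_{i,\xi}=f_{i,l(\xi)}(\lambda(\xi)),\tag{4}$$
and each query evaluates one of these $pN$ polynomials at one point.

**Proposition 2.1.** *For every $N\ge m$, there are data such that, for $r\le s$, an algorithm solving problem $(r,K,\delta)$ has cost at least*

- *(a) $r$ in all cases;*
- *(b) $s$ if it is deterministic;*
- *(c) $(1-2\delta)s$ if it only queries pairs $(u(\xi),\xi)$.*

*Proof.* For each type, take $D$ parameter values such that the points $\lambda(\xi)$ are unisolvent for degree $d$. Then (4) is a linear bijection between the families $(f_{i,l})$ and the $N\times s$ matrices. Every query is a linear functional of $A$.

(a) Let $r$ columns of $A$ have independent standard Gaussian entries, and let the others vanish. After fewer than $Nr$ queries, the conditional law of $A$ has no atom. Hence $\widetilde A=A$ has probability zero.

(b) On $A=0$ the output must be $(0,0)$. If fewer than $Ns$ queries are made, some $A\ne0$ gives the same answers and hence the same, incorrect, output.

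(c) The queries are now entries of $A$. If at most $T$ are made, some entry is read with probability at most $T/(Ns)$ when $A=0$. Set this entry to one. The output is still $(0,0)$ with probability at least $1-\delta-T/(Ns)$, and this probability must be at most $\delta$. ∎

By (b), the number of evaluations in [3, Section 2] is optimal among deterministic methods. By (c), no choice of sampled entries can give the method of [3, Section 3] the guarantee (3) for all data at cost $o(s)$.

## 3 Lower bound for adaptive randomized algorithms

We now allow all algorithms. The idea is to hide a perturbation behind a random polynomial that vanishes at most of the points $\lambda(\xi)$. To detect the perturbation, an algorithm must form a combination of evaluations that cancels this polynomial. We choose the iterate so that such a combination encodes about $D$ real numbers, while each evaluation contributes only $m+1$.

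### 3.1 Construction of the iterate

Let $n=\lfloor\sqrt m\rfloor\ge d$. Arrange $n^2$ of the coordinates of $y\in\mathbb R^m$ into $n$ groups $(y_{g,1},\dots,y_{g,n})$, $1\le g\le n$. At most $2n$ coordinates are left over. Let $\mathcal J$ be the set of indices
$$j=(g_1<\dots<g_d;\ k_1,\dots,k_{d-1})$$
with all entries in $\{1,\dots,n\}$, and put
$$\mu_{j,k}(y)=y_{g_1,k_1}\cdots y_{g_{d-1},k_{d-1}}\,y_{g_d,k},\qquad 1\le k\le n.$$
These are all the products of $d$ variables from distinct groups, each listed once. With $Q=\#\mathcal J$, their number is
$$W=Qn=\binom nd n^d=(1-o(1))D.\tag{5}$$
We identify their span with the Euclidean space $H=\mathbb R^{Q\times n}$ of coefficient arrays. Thus $f(y)=\langle f,\mu(y)\rangle$ for $f\in H$.

Let $b=(b_j)_{j\in\mathcal J}$ be a family of unit vectors in $\mathbb R^n$. Define $x_j\in\mathbb R^m$ by setting the coordinates $(g_1,k_1),\dots,(g_{d-1},k_{d-1})$ to one, the group $g_d$ to $b_j$, and all other coordinates to zero. The array
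$$h_j=\mu(x_j)$$
has row $j$ equal to $b_j$, and its other rows vanish. The $h_j$ are therefore orthonormal. Let $E$ be their span and let $\Pi$ be the orthogonal projector onto $E^\perp$. The polynomials in $E^\perp$ vanish at every $x_j$. The polynomial $h_j$ equals one at $x_j$ and zero at the other $x_{j'}$.

Finally, let $z=(z_1,\dots,z_r)$ be points of $\mathbb R^m$. The set $\Xi$ consists of:

- the pairs $(l,j)\in\{1,\dots,p\}\times\mathcal J$, of type $l$, with $\lambda(l,j)=x_j$;
- the indices $k\in\{1,\dots,r\}$, of type one, with $\lambda(k)=z_k$.

### 3.2 Detection of a perturbation

In this subsection, $\Pi$ may be any orthogonal projector of a Euclidean space. For a vector $h$ and a subspace $S$, define
$$\nu(h,S)=\sup\{|\langle L,h\rangle|:\ L\in S,\ \|\Pi L\|\le1\}.$$
This quantity is nondecreasing in $S$. It is infinite exactly when some $L\in S\cap\ker\Pi$ satisfies $\langle L,h\rangle\ne0$.

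Let $F$ be a standard Gaussian vector in the range of $\Pi$. We use the usual conditioning property of Gaussian vectors, which follows by induction on the number of measurements. After adaptive measurements $\langle L_1,F\rangle,\dots,\langle L_T,F\rangle$, the component of $F$ orthogonal to $\Pi L_1,\dots,\Pi L_T$ is still standard Gaussian.

**Lemma 3.1.** *Consider an algorithm making a bounded number of adaptive linear measurements, and let $S$ be the span of the measurement vectors. Let $\mathbb P_\varepsilon$ be the law of its run on the input $F+\varepsilon h$. For every event $\mathcal E$ determined by the run and all $\varepsilon,\Lambda>0$,*
$$\mathbb P_0\big(\nu(h,S)>\Lambda\big)\ge\mathbb P_0(\mathcal E)-\mathbb P_\varepsilon(\mathcal E)-\varepsilon\Lambda/2.$$

*Proof.* Interrupt the algorithm just before the first measurement that would make $\nu$ exceed $\Lambda$. We compare the laws of the interrupted run.

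Subtracting combinations of earlier measurements loses no information, so we may assume that the vectors $\Pi L_t$ are orthogonal. If $\Pi L_t=0$, then $\langle L_t,h\rangle=0$ because $\nu$ is finite. The answer is then zero under both laws and can be discarded. Normalize the other measurements so that $\|\Pi L_t\|=1$.

Given the past, answer $t$ has law $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(\varepsilon\langle L_t,h\rangle,1)$ under $\mathbb P_\varepsilon$. Along every run, $\sum_t\langle L_t,h\rangle^2\le\Lambda^2$. By the chain rule, the Kullback–Leibler divergence is at most $\varepsilon^2\Lambda^2/2$. Pinsker's inequality bounds the total variation distance by $\varepsilon\Lambda/2$. Hence
$$\mathbb P_0(\mathcal E\text{ and no interruption})\le\mathbb P_\varepsilon(\mathcal E)+\varepsilon\Lambda/2,$$
which proves the claim. ∎

### 3.3 Dimension count

We return to the construction of Section 3.1. For points $y_1,\dots,y_q\in\mathbb R^m$, let $S=\operatorname{span}\{\mu(y_1),\dots,\mu(y_q)\}$ and define
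$$J(S)=\{j:\nu(h_j,S)=\infty\},\qquad J'(S)=\{k:\mu(z_k)\in S+E\}.$$

**Lemma 3.2.** *Let $r\le D/\sqrt m$ and $t=(d+1)n+(3\,d!\,D/n)^{1/d}$. Then $t=o(m)$. If $t<m$, then for almost every $(b,z)$ the inequality*
$$(m+1)q\ge(n-1)\,\#J(S)+(m-t)\,\#J'(S)\tag{6}$$
*holds simultaneously for all $q$ and all $y_1,\dots,y_q$.*

*Proof.* The estimate $t=o(m)$ follows from $D=O(m^d)$. We use the standard properties of the dimension of semialgebraic sets [11].

First let $S'\subset H$ be a subspace of dimension at most $3D/n$. We claim that $Y=\{y:\mu(y)\in S'\}$ has dimension at most $t$. Let $k=\dim Y$, and assume $k>(d+1)n$. Some projection of $Y$ onto $k$ coordinates has nonempty interior. Monomials in these coordinates are therefore linearly independent on $Y$. Choosing $d$ of these coordinates successively from distinct groups shows that at least $(k-(d+1)n)^d/d!$ such monomials are components of $\mu$. This number is at most $\dim S'$, so $k\le t$.

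Now fix $q$ and index sets $J,J'$ such that
$$(m+1)q<(n-1)\#J+(m-t)\#J'.$$
Then $q\le D/m+r\le2D/n$, so there are finitely many such triples. Since $Q\le D/n$, we also have $\dim(S+E)\le3D/n$.

Let $\mathcal Z$ be the semialgebraic set of tuples
$$(y,a,b,z)\in\mathbb R^{mq}\times\mathbb R^q\times(\mathbb S^{n-1})^Q\times\mathbb R^{mr}$$
satisfying two conditions:

- for $j\in J$, row $j$ of $\sum_ia_i\mu(y_i)$ is a nonzero multiple of $b_j$;
- for $k\in J'$, we have $\mu(z_k)\in S+E$.

Given $(y,a)$, each $b_j$ with $j\in J$ is determined up to sign. Given $(y,a,b)$, each $z_k$ with $k\in J'$ lies in a set of dimension at most $t$. Therefore
$$\dim\mathcal Z\le(m+1)q+(n-1)(Q-\#J)+t\,\#J'+m(r-\#J')<(n-1)Q+mr.$$
The projection of $\mathcal Z$ onto the variables $(b,z)$ is thus a null set.

Suppose that (6) fails for $(b,z)$, with $J(S)=J$ and $J'(S)=J'$. A generic element $L$ of $S\cap E$ satisfies $\langle L,h_j\rangle\ne0$ for all $j\in J$, and its row $j$ is $\langle L,h_j\rangle b_j$. Hence $(b,z)$ belongs to one of these finitely many null sets. ∎

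### 3.4 Cost of a certified approximation

**Theorem 3.3.** *Let $d\ge2$, $N\ge m$ and $0\le r\le s$. There are data such that, for every $K<\infty$, every algorithm solving problem $(r,K,\delta)$ has cost at least*
$$(1-2\delta-o(1))\Big(r+\frac sm\Big).$$

*Proof.* If $r>D/\sqrt m$, then $s/m=o(r)$ and Proposition 2.1(a) suffices. Otherwise, use the data of Section 3.1 with $(b,z)$ given by Lemma 3.2.

Let the $f_{i,l}$ be independent standard Gaussian vectors in $E^\perp$, and denote the law of the run by $\mathbb P_0$. Let $q_{i,l}$ be the number of queries made to $f_{i,l}$, and let $S_{i,l}\subset H$ be the corresponding span.

The matrix $A$ vanishes in all columns $(l,j)$, so $\tau_r(A)=0$. Let $\mathcal E$ be the event that $\eta=0$ and that $\widetilde A$ vanishes in these columns. By (3), $\mathbb P_0(\mathcal E)\ge1-\delta$.

Fix $(i,l,j)$ and add $\varepsilon h_j$ to $f_{i,l}$. Then $A_{i,(l,j)}=\varepsilon$, so $\mathcal E$ implies failure and $\mathbb P_\varepsilon(\mathcal E)\le\delta$. Apply Lemma 3.1 in $H^{pN}$. The measurement space is the orthogonal sum of the spaces attached to the individual polynomials, so the quantity $\nu$ in that lemma equals $\nu(h_j,S_{i,l})$. Letting $\varepsilon\to0$ and then $\Lambda\to\infty$ gives
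$$\mathbb P_0\big(j\in J(S_{i,l})\big)\ge1-2\delta.\tag{7}$$

If $k\notin J'(S_{i,1})$, then $\Pi\mu(z_k)\notin\Pi S_{i,1}$. Given the run, the entry $A_{i,k}=f_{i,1}(z_k)$ is then a nondegenerate Gaussian variable, and $\widetilde A=A$ has conditional probability zero. Consequently
$$\mathbb P_0\big(k\in J'(S_{i,1})\big)\ge1-\delta.$$

Summing (6) over $(i,l)$ and taking expectations yields
$$\frac{m+1}{N}\,\mathbb E_0\sum_{i,l}q_{i,l}\ge(1-2\delta)\,p(n-1)Q+(1-\delta)(m-t)\,r.$$
The result follows from (5) and $t=o(m)$. ∎

**Remark 3.4.** For $d=2$, there are also data forcing a cost of at least $(1-2\delta)p(m+1)$. For each type, take $m+1$ affinely independent points $x_j$. Let the $f_{i,l}$ be Gaussian in the space of polynomials of degree at most two vanishing at these points, and perturb by the affine Lagrange polynomials. The proof of (7) is unchanged. A functional $f\mapsto\sum_{j\in J}c_jf(x_j)$ with all $c_j\ne0$ has moment matrix $\sum_{j\in J}c_j(1,x_j)(1,x_j)^T$, of rank $\#J$. It is therefore not a combination of fewer than $\#J$ evaluations, and $q\ge\#J(S)$ replaces (6).

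The same obstruction affects any step that reduces the error, even one that never approximates the residual. Take $r=0$ in Section 3.1, let $f_{i,l}=0$ for $i\le m$, and consider the equations
$$u(\xi)-v+R(v;\xi)=0.\tag{8}$$
They have the unique solution $u^\star(\xi)=u(\xi)+R(u(\xi);\xi)$. Their Jacobian is block triangular and invertible everywhere, so assumptions (A1)–(A3) of [3] hold.

**Corollary 3.5.** *Let each query return an entry of the left-hand side of (8) together with the corresponding row of the Jacobian. For almost every $b$, the following holds. Suppose that $\rho<1$ and that, for every system (8), an algorithm returns $u^+$ satisfying*
$$\|u^+-u^\star\|_F\le\rho\,\|u-u^\star\|_F$$
*with probability at least $1-\delta$. Then it makes at least $(1-2\delta-o(1))(N-m)\,s/(2m)$ queries in the worst case.*

*Proof.* A query now reveals the value and gradient of one $f_{i,l}$. After $q$ queries to this polynomial, the elements of its measurement space have the form
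$$\sum_{k=1}^q\big(a_k\mu(y_k)+\mu'(y_k)w_k\big),\qquad w_k\in\mathbb R^m.$$
They depend polynomially on $(2m+1)q$ variables. The proof of Lemma 3.2 with $r=0$ gives $(2m+1)q\ge(n-1)\#J(S)$.

The event $\mathcal E=\{u^+=u\}$ is necessary for success when $A=0$, and implies failure when $A\ne0$. Thus (7) holds for all $i>m$, and summation finishes the proof. ∎

The solutions occurring in this proof have rank at most $m+1$. A low-rank solution therefore does not prevent the cost of one step from growing like $m^{d-1}$.

## 4 Lower bound for errors of unit size

The proof of Theorem 3.3 lets the perturbation tend to zero. One might hope that errors of realistic size are cheaper to detect. We show that they are not, even in the leading constant.

We replace the dimension count by a count of sign patterns. Warren's theorem [12], in the form given in [13], states that $M$ real polynomials of degree at most $d'$ in $P\le M$ variables realize at most $(8ed'M/P)^P$ sign vectors in $\{-1,0,1\}^M$.

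**Lemma 4.1.** *Fix $\gamma\in(0,1)$. For all sufficiently large $m$, there is a family $b$ such that, for every $q$ and every $S=\operatorname{span}\{\mu(y_1),\dots,\mu(y_q)\}$,*
$$\#\{j:\nu(h_j,S)>m^{-1/8}\}\le\frac{(m+1)q}{n}+\gamma Q.\tag{9}$$

*Proof.* Put $C=16e^2(d+1)$ and fix an integer $\beta$ with $\beta^{\gamma/3}>4C$. To an array $B\in\{1,\dots,\beta\}^{Q\times n}$ with rows $B_j$, associate $b_j=B_j/\|B_j\|$. Call $B$ *bad* if (9) fails for some $q$ and $S$. We show that there are fewer than $\beta^W$ bad arrays.

Let $B$ be bad, and let $J$ be the set on the left of (9) for a violating pair $(q,S)$. Since $\#J\le Q$, we have $q<W/m$.

*Recovery of entries of $B$ from one element of $S$.* Choose vectors in $S$ whose projections form an orthonormal basis of $\Pi S$. Let $L$ be their combination with independent standard Gaussian coefficients, plus $\sigma$ times an independent standard Gaussian vector of $S\cap E$. Then $\mathbb E\|\Pi L\|^2\le q$. For $\sigma$ large enough, each variable $c_j=\langle L,h_j\rangle$ with $j\in J$ is centered Gaussian with standard deviation greater than $m^{-1/8}$.

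With $c_j'=c_j/\|B_j\|$, we have
$$L_{j,k}=c_j'B_{j,k}+(\Pi L)_{j,k}.$$
Call $(j,k)\in J\times\{1,\dots,n\}$ *decoded* if $|(\Pi L)_{j,k}|<|c_j'|/2$. Since $\|B_j\|\le\beta\sqrt n$, a pair that is not decoded satisfies
$$|c_j|\le m^{-1/6}\qquad\text{or}\qquad|(\Pi L)_{j,k}|\ge\frac{m^{-1/6}}{2\beta\sqrt n}.$$
The expected number of such pairs is at most
$$m^{-1/24}W+4\beta^2n\,m^{1/3}q\le\big(m^{-1/24}+4\beta^2m^{-1/6}\big)W.$$
For large $m$, both this number and $Q$ are at most $\gamma W/3$. Put $P=(m+1)q+Q$. Since $n\,\#J>(m+1)q+\gamma W$, some realization of $L$ has at least $P+\gamma W/3$ decoded pairs. In particular, $P\le W$.

*Count of the bad arrays.* Write $L=\sum_ia_i\mu(y_i)$ and consider the $(\beta+1)W$ expressions
$$L_{j,k}-(\ell+\tfrac12)c_j',\qquad j\in\mathcal J,\quad 1\le k\le n,\quad 0\le\ell\le\beta.$$
Regard them as polynomials of degree at most $d+1$ in the $P$ independent variables $(y,a,c')$. These polynomials do not depend on $B$. Using $(W/P)^P\le e^W$, their number of sign vectors is at most
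$$\big(16e(d+1)\beta W/P\big)^P\le C^W\beta^P.$$

For a decoded pair, $B_{j,k}$ is the first value of $\ell$ at which the sign differs from the sign at $\ell=0$. A bad array is therefore determined by $q$, a sign vector, the set of decoded pairs, and at most $W-P-\gamma W/3$ further entries. The number of bad arrays is at most
$$W\,C^W\,2^W\,\beta^{W-\gamma W/3}\le\big(4C\beta^{-\gamma/3}\big)^W\beta^W<\beta^W.\qquad∎$$

**Theorem 4.2.** *Let $d\ge2$ and $N\ge m$. There are data with $\|u(\xi)\|^2=d$ for all $\xi$, and a random residual (1), with the following properties.*

- *The monomial coefficients of the $R_l$ are centered Gaussian variables of variance at most one, and $A=0$.*
- *For each entry of $A$, a fixed perturbation of these coefficients, of Euclidean norm one, sets that entry to one and leaves the others equal to zero.*
- *Every algorithm that accepts the unperturbed residual with probability at least $1-\delta$, and each perturbed residual with probability at most $\delta$, has cost at least $(1-2\delta-o(1))\,s/m$.*

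*Proof.* Use Section 3.1 with $r=0$ and with $b$ given by Lemma 4.1. Take independent standard Gaussian $f_{i,l}\in E^\perp$, and perturb by adding $h_j$ to one $f_{i,l}$. The first two properties hold by construction.

Lemma 3.1 with $\varepsilon=1$ and $\Lambda=m^{-1/8}$ gives, for every $(i,l,j)$,
$$\mathbb P_0\big(\nu(h_j,S_{i,l})>m^{-1/8}\big)\ge1-2\delta-m^{-1/8}/2.$$
Sum over $(i,l,j)$ and apply (9). The cost is at least
$$\big(1-2\delta-\gamma-m^{-1/8}/2\big)\frac{pW}{m+1}.$$
Let $\gamma$ tend to zero sufficiently slowly as $m\to\infty$, and use (5). ∎

In particular, this bound applies to any method that approximates the residual with an absolute tolerance below $1/2$, or with a relative tolerance below one. These are the two kinds of error control used in [3].

## 5 Approximation of the residual at optimal cost

We now show that Theorem 3.3 is sharp, by adapting known techniques. A single random combination of the columns of $A$ serves both to locate the badly interpolated rows and to certify the result. It is computed by evaluating the residual at states other than the $u(\xi)$.

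### 5.1 Computation of a random combination of residuals

Let $w(m,d)$ be the least integer such that every linear functional $L$ on the polynomials of degree at most $d$ on $\mathbb R^m$, with $L(1)\ne0$, is a linear combination of $w(m,d)$ real point evaluations.

The order of $w(m,d)$ is given by known results on Waring rank [14, 15], which lose a factor two. To obtain the constant, we perturb a decomposition of zero, as Buczyński and Michałek [16] do for three-way tensors. We combine this with the stationarity argument of Blomenhofer and Casarotti [17], which goes back to Ådlandsvik and Nenashev.

**Lemma 5.1.** *We have $w(m,2)\le m+1$, and $w(m,d)\le(1+o(1))D/m$ for fixed $d\ge3$.*

*Proof.* Identify the functionals with $\mathcal L=\operatorname{Sym}^d\mathbb R^{m+1}$, so that evaluation at $y$ is $\hat y^d$, where $\hat y=(1,y)$. We need decompositions into $d$-th powers of vectors with nonzero first coordinate.

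For $d=2$, diagonalization gives $L=\sum_i\pm v_i^2$ with at most $m+1$ terms. Since $L(1)\ne0$, some $v_i$ has nonzero first coordinate. If another vector $v_k$ does not, a small circular or hyperbolic rotation of the pair $(v_i,v_k)$ preserves the sum and makes both first coordinates nonzero.

Let $d\ge3$ and fix $\ell\ge3$. The vertices and the barycenter of a simplex in $\mathbb R^{\ell-2}$ form a set of $\ell$ points. They carry nonzero weights that annihilate all affine functions. Let $Z\subset\mathbb R^{m_0}\subset\mathbb R^m$ be the product of $d-1$ copies of this set, where $m_0=(d-1)(\ell-2)$, and let $c_z$ be the product weights.

Since $d<2(d-1)$, every monomial of degree at most $d$ is affine in at least one factor. Thus
$$\sum_{z\in Z}c_z\hat z^d=0.\tag{10}$$
Products of affine functions of the factors span a space of dimension $(\ell-1)^{d-1}$ on $Z$. Hence the $\hat z^{d-1}$ span a space of at least this dimension. Let $X=\sum_z\hat z^{d-1}\,\mathbb R^{m+1}\subset\mathcal L$ and $t=\dim X$. Multiplying by the unused coordinate vectors, we see that
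$$(\ell-1)^{d-1}(m-m_0)\le t\le\ell^{d-1}(m+1).$$

We claim that $g_1X+\dots+g_kX=\mathcal L$ for some $k\le D/t+t$ and generic $g_i\in GL_{m+1}(\mathbb R)$. Here generic means outside a proper algebraic subset. Let $a_k$ be the generic dimension of $g_0X\cap(g_1X+\dots+g_kX)$. This sequence is nondecreasing, is bounded by $t$, and becomes positive at an index at most $D/t$. Therefore $0<a_k=a_{k+1}$ for some $k\le D/t+t$.

For this $k$, adding a generic summand does not change the intersection. Neither does exchanging one summand for another, nor, by repetition, exchanging all of them. Some fixed nonzero vector thus lies in $g_1X+\dots+g_kX$ for generic $(g_i)$. The vectors with this property form an invariant subspace of the irreducible representation $\mathcal L$, which proves the claim.

Choose such $g_i$ so that all $g_i\hat z$ have nonzero first coordinate. By (10), the map
$$(v_{i,z})\longmapsto\sum_{i,z}c_z\,v_{i,z}^d$$
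vanishes at $v_{i,z}=g_i\hat z$. Its differential there has range $\sum_ig_iX=\mathcal L$. The image of any neighborhood of this point therefore contains a neighborhood of zero. Rescaling the weights represents every functional, so
$$w(m,d)\le k\,\ell^{d-1}\le\Big(\frac{\ell}{\ell-1}\Big)^{d-1}\frac{D}{m-m_0}+O_\ell(m).$$
Since $m=o(D/m)$, the result follows by letting $m\to\infty$ and then $\ell\to\infty$. ∎

Choose at most $p$ values $\xi^l$ such that the vectors $\theta(\xi^l)$ form a basis of the span of all $\theta(\xi)$. Then $R(v;\xi)=\sum_l\beta_l(\xi)R(v;\xi^l)$, with known functions $\beta_l\not\equiv0$. For $\omega\in\mathbb R^\Xi$,
$$A\omega=\sum_lL_l\big(R(V\,\cdot\,;\xi^l)\big),\qquad L_l(f)=\sum_{\xi\in\Xi}\omega_\xi\,\beta_l(\xi)\,f(\lambda(\xi)).$$
If $\omega$ is standard Gaussian, then $L_l(1)\ne0$ almost surely. Hence $A\omega$ can be computed at cost $p\,w(m,d)$.

### 5.2 Interpolation and statistical error control

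The algorithm below combines uniform row sampling, analyzed by the leave-one-out argument of [18], with volume sampling [19]. Using one small sketch both to select indices and to estimate the error was proposed in [20].

Let $a_1,\dots,a_N$ be the rows of $A$. Each row can be recovered with at most $s$ queries. Set $\kappa=\delta/8$ and
$$n_1=\big\lceil((r+1)N)^{2/3}\big\rceil,\qquad n_0=\Big\lceil\frac{2(r+1)N}{\kappa n_1}\Big\rceil,\qquad n_2=2n_0+\Big\lceil\frac{4n_0^2}{\kappa^3}\Big\rceil.$$
If $r\ge\#\Xi$ or $n_2\ge N$, recover $A$ entirely, by columns or by rows respectively. Otherwise proceed as follows.

1. Recover $n_1$ independent uniformly drawn rows $\alpha_1,\dots,\alpha_{n_1}$. Let the columns of $U$ be $r$ leading orthonormal eigenvectors of $M_0=\sum_{j\ge1}\alpha_j\alpha_j^T$.
2. Draw a set $\Sigma\subset\Xi$ of size $r$ with probability $\det(U_\Sigma)^2$, and evaluate these columns of $A$. Let $\mathcal I$ be interpolation at $\Sigma$ in the range of $U$, and write $e_i=a_i-\mathcal Ia_i$.
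3. Draw a standard Gaussian $\omega$, compute $A\omega$, and deduce $\zeta_i=\langle e_i,\omega\rangle$ for all $i$. Let $Y$ be the sum of the $\zeta_i^2$ with the $n_0$ largest terms omitted.
4. Recover the $n_2$ rows with largest $|\zeta_i|$. Form $\widehat A$ from these rows and from $\mathcal Ia_i$ for the others. Return a best approximation $\widetilde A$ of $\widehat A$ of rank at most $r$, together with $\eta=\|\widehat A-\widetilde A\|_F+2\sqrt Y/\kappa$.

**Theorem 5.2.** *For all data, this algorithm solves problem $(r,K,\delta)$ with $K=1+8(r+1)(8/\delta)^{3/2}$, at cost at most*
$$r+p\,w(m,d)+O_\delta\big(s\,(r+1)^{2/3}N^{-1/3}\big).$$
*If $d\ge3$, $\delta$ is fixed, $m\to\infty$ and $N/(m^3(r+1)^2)\to\infty$, the cost is at most $(1+o(1))(r+s/m)$.*

*Proof.* The cost bounds follow from $n_1+n_2=O_\delta(((r+1)N)^{2/3})$ and Lemma 5.1. Write $\tau=\tau_r(A)$.

*Upper bound for $Y$.* Draw one more uniform row $\alpha_0$, and put $M=M_0+\alpha_0\alpha_0^T$. Let $\sigma$ be the sum of the eigenvalues of $M$ after the $r$ largest, and define
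$$\ell_j=\alpha_j^T(M+\sigma I)^{\dagger}\alpha_j,\qquad0\le j\le n_1.$$
Then $\sum_j\ell_j\le r+1$. Comparison with an optimal row space for $A$ gives $\mathbb E\sigma\le(n_1+1)\tau^2/N$.

From $\alpha_0\alpha_0^T\preceq\ell_0(M+\sigma I)$, we get $(1-\ell_0)\alpha_0\alpha_0^T\preceq\ell_0(M_0+\sigma I)$. On the orthogonal complement of the range of $U$, the eigenvalues of $M_0$ are at most $\sigma$. Therefore
$$\ell_0\le1/2\quad\Longrightarrow\quad\operatorname{dist}(\alpha_0,\operatorname{range}U)^2\le4\ell_0\sigma.$$
Let $\mathcal B$ be the set of indices $i$ for which the choice $\alpha_0=a_i$ gives $\ell_0>1/2$. By exchangeability of $\alpha_0,\dots,\alpha_{n_1}$,
$$\mathbb E\,\#\mathcal B\le\frac{2(r+1)N}{n_1+1},\qquad\mathbb E\sum_{i\notin\mathcal B}\operatorname{dist}(a_i,\operatorname{range}U)^2\le4(r+1)\tau^2.$$

For $\xi\notin\Sigma$, we have $(a-\mathcal Ia)(\xi)=\pm\det[U,a]_{\Sigma\cup\{\xi\}}/\det U_\Sigma$. The Cauchy–Binet formula then gives
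$$\mathbb E_\Sigma\|a-\mathcal Ia\|^2\le(r+1)\operatorname{dist}(a,\operatorname{range}U)^2.$$
Thus $\mathbb E\sum_{i\notin\mathcal B}\zeta_i^2\le4(r+1)^2\tau^2$. By Markov's inequality, with probability at least $1-2\kappa$, we have $\#\mathcal B\le n_0$ and
$$Y\le\sum_{i\notin\mathcal B}\zeta_i^2\le4(r+1)^2\tau^2/\kappa.\tag{11}$$

*Validity of the error bound.* Condition on the vectors $e_i$. Let $\mathcal T$ index the $2n_0$ largest norms $\|e_i\|$, and put
$$\Theta^2=\sum_{i\notin\mathcal T}\|e_i\|^2,\qquad\chi=\frac{\kappa\Theta}{2n_0}.$$
Call $i$ *faint* if $|\zeta_i|<\kappa\|e_i\|$. For every $x\ge0$, we have $\|e_i\|\,\mathbb P(|\zeta_i|\le x)\le x$. By Markov's inequality, the following events fail with probabilities at most $2\kappa$, $2\kappa$, $\kappa$ and $\kappa$, respectively:

- at most $n_0$ indices in $\mathcal T$ are faint;
- the faint indices outside $\mathcal T$ contribute at most half of $\Theta^2$;
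- $\sum_{i\notin\mathcal T}\zeta_i^2\le\Theta^2/\kappa$;
- $\sum_{i\in\mathcal T,\ |\zeta_i|\le\chi}\|e_i\|\le\Theta$.

Assume that all four hold. By the first, the $n_0$ largest norms among the non-faint indices can be taken in $\mathcal T$. By the second, after any $n_0$ indices are deleted, the remaining non-faint indices still have squared norms summing to at least $\Theta^2/2$. Hence $Y\ge\kappa^2\Theta^2/2$.

At least $4n_0^2/\kappa^3$ of the rows recovered in step 4 lie outside $\mathcal T$. By the third event, every row not recovered in step 4 therefore satisfies $|\zeta_i|\le\chi$. The fourth event now gives
$$\|A-\widehat A\|_F^2\le2\Theta^2\le4Y/\kappa^2.\tag{12}$$

Both (11) and (12) hold with probability at least $1-8\kappa=1-\delta$. Inequality (12) implies $\|A-\widetilde A\|_F\le\eta$. Since $\|\widehat A-\widetilde A\|_F\le\tau+\|A-\widehat A\|_F$, we also obtain $\eta\le\tau+4\sqrt Y/\kappa\le K\tau$. ∎

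**Remark 5.3.** For $d=2$, the cost bound tends to at most $r+p(m+1)$ as $N\to\infty$, and the evaluation points are obtained from eigendecompositions. By Theorem 3.3 and Remark 3.4, this is asymptotically optimal, up to the factor $1-2\delta$, when $r/m$ tends to zero or infinity. In between, a further factor of at most $3/2$ separates our bounds.

## 6 Conclusion

For polynomial residuals of fixed degree $d\ge3$, large state dimension and small failure probability, the worst-case cost of a certified rank-$r$ approximation at an iterate of rank $m$ is asymptotically $r+s/m$ evaluations. The $s$ evaluations used in [3] are optimal for deterministic methods. Randomized evaluations away from the iterate divide the cost of error control by $m$. Restricting attention to errors of unit size gives no further gain in this cost, and access to rows of the Jacobian gives asymptotically at most a factor two.

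The lower bounds concern worst-case iterates and arbitrary polynomial residuals, so a particular discretized equation may be easier. For $d\ge3$, the upper bound establishes the existence of the evaluation points, but it does not bound the work needed to find them or the effect of rounding errors. Finding stable formulas with the same number of points is a natural next question.
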